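\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Blocking Exponent of Non-Preemptive Replication in Edge Systems with Large Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge system with $N$ workers holds at most $k$ jobs and sends the others to the cloud. Peng and Soljanin showed that, without a buffer, one or two replicas per job minimize blocking for shifted exponential and Pareto service, and asked what changes with a buffer. We answer this as $k\to\infty$, for Poisson arrivals of rate $\lambda$ and independent replicas. Our lower bounds cover every policy that starts a job's replicas together and keeps them until the job ends. For shifted exponential service below capacity, replication gains at most a factor independent of $k$. For Pareto service with scale $\beta$ and tail index $\alpha>1$, the least blocking probability is $\Theta(k^{-V})$ for all but finitely many $\lambda$, where $V$ is the value of an explicit finite game. For fixed $\lambda\ge1/\beta$ and large $N$, the best fixed replication factor has order $\sqrt N$ and gives the exponent $\alpha N-\Theta(\sqrt N)$. Every fixed partition of the workers loses at least this order, whereas regrouping the workers around stragglers achieves the optimal $\alpha N-\Theta(\log N)$. We find both leading constants.
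\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} edge system is useful only to the jobs that it admits, since every other job pays for a trip to the cloud. Replication affects admission in two opposite ways. It makes each job less likely to straggle, but it leaves room for fewer jobs in service.

Peng and Soljanin~\cite{PS} studied this conflict by dividing $N$ workers into $c$ groups of size $m$, with no waiting room. They found that blocking is minimized by $m=1$ for shifted exponential service and by $m\in\{1,2\}$ for Pareto service. Their general model is the M/G/$c$/$k$ queue, which they left as their first open problem, suggesting that spreading the workers over many jobs may no longer be best. We solve the large-buffer case, and we determine how much is gained by giving up fixed groups.

Without a buffer, only the mean service time of a group matters. With a large buffer and Pareto service, overflow is caused by a few very long jobs that hold so many workers that the rest cannot carry the load. Large groups rarely get stuck, but the system needs enough groups to keep up with arrivals. The best compromise changes every time a group gets stuck, and a fixed partition cannot follow it.

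The closest earlier results concern fixed servers or a fixed number of replicas. Foss and Korshunov~\cite{FK} found the order of the waiting-time tail in heavy-tailed multi-server queues and explained it by several big jumps; see also~\cite{SV}. Our formula for a fixed replication factor is essentially a consequence of their work. For fluid queues, \cite{JM} obtained finite-buffer loss asymptotics of the same type. Raaijmakers, Borst, and Boxma~\cite{RBB} found the response-time tail exponent $\alpha m-1$ for $m$ independent replicas, at loads that a single group can carry. Replication was also studied for stability and throughput in~\cite{KR,PC,JK}, and delayed replicas for latency and cost in~\cite{WJW,AS}. Recent work~\cite{SPLIT,Dyna} optimizes heavy response-time tails in the M/G/$n$ queue through scheduling. We know of no earlier determination of the best blocking exponent when the controller chooses the number of replicas job by job.

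Our contributions are as follows. All of them assume Poisson arrivals and independent replicas, and let $k\to\infty$ first.
\begin{enumerate}
\item For Pareto service, we prove a lower bound for all policies that start a job's replicas together and never interrupt them. We give a policy that matches it up to a factor independent of $k$, except at finitely many arrival rates.
\item For fixed $\lambda$ with $d=\lfloor\lambda\beta\rfloor\ge1$ and $N\to\infty$, we show that the best fixed replication factor is asymptotic to $\sqrt{N/(\alpha d)}$. Its exponent falls short of $\alpha N$ by about $2\sqrt{\alpha dN}$. The optimal shortfall is $\log_{1+1/d}N+O(1)$.
\item When $\lambda$ is proportional to $N$, we show that the optimal exponent is, to first order, the area under an explicit staircase. Fixed factors obtain only its largest inscribed rectangle.
\item For shifted exponential service below capacity, we show that $m=1$ is optimal among the same policies, up to a factor independent of $k$.
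\end{enumerate}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} states the problem and defines the game. Section~\ref{sec:block} proves the bounds on blocking. Section~\ref{sec:para} evaluates the exponents, Section~\ref{sec:num} gives examples, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}
\subsection{System Architecture}
A controller manages a set $\cW$ of $N$ workers. The system starts empty and holds at most $k\ge N$ jobs, counting those in service. An arrival that finds $k$ jobs is blocked and goes to the cloud. At any time, the controller may \emph{launch} a waiting job on a group of idle workers, each of which runs one replica. When the first replica finishes, the job leaves and the whole group becomes idle.

\subsection{Replication Policies}
A policy may use all system parameters, the observed history, and randomization, and it may leave workers idle. It does not see future arrivals or unfinished service times. Service is non-preemptive: no replica is added or cancelled between a job's launch and its completion. Only Theorem~\ref{thm:delay} relaxes this rule.

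For a family $\cG$ of nonempty subsets of $\cW$, a \emph{$\cG$-policy} uses only groups in $\cG$. We compare three cases.
\begin{itemize}
\item \emph{Fixed factor $m$:} there are $c=\lfloor N/m\rfloor$ disjoint groups of size $m$, run as a first-come first-served (FCFS) M/G/$c$/$k$ queue.
\item \emph{Fixed partition:} $\cG$ is a partition of $\cW$ into groups of any sizes, and the dispatching rule is arbitrary.
\item \emph{Adaptive:} $\cG$ contains every nonempty subset.
\end{itemize}

\subsection{Performance Metrics}
Let $L(t)$ count the jobs blocked by time $t$. The job-blocking probability is
\[
P_b=\limsup_{t\to\infty}\frac{\E[L(t)]}{\lambda t}.
\]
Our lower bounds also hold with $\liminf$. If $P_b=\Theta(k^{-\gamma})$, we call $\gamma$ the \emph{blocking exponent}. The job-computing time runs from launch to completion.

Rejecting arrivals while there is room gives no extra power. An ordinary policy can simulate a rejecting one and make the same launches. By induction over events, it always has at least as many waiting jobs, so the launches are feasible and its $L(t)$ is no larger. We may therefore use rejections in our constructions.

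\subsection{Job Arrival and Service Time}
Arrivals are Poisson with rate $\lambda$, and replica service times are i.i.d. Let $T_m$ be the minimum of $m$ of them. For S-Exp$(\Delta,\mu)$ service, $T_m$ is $\Delta\ge0$ plus an exponential time of rate $m\mu$. For Pareto$(\beta,\alpha)$ service, we always assume $\alpha>1$, and
\[
\Pp(T_m>x)=(\beta/x)^{\alpha m},\qquad x\ge\beta .
\]
Treating $s\ge\beta$ and $s<\beta$ separately gives, for all $s,x\ge0$,
\begin{equation}\label{eq:resid}
\Pp(T_m>s+x\mid T_m>s)\ge\Big(\frac{\beta}{\beta+x}\Big)^{\alpha m}.
\end{equation}

\section{Problem Statement and Formulas}\label{sec:problem}
\subsection{Problem Statement}
\begin{center}
\begin{tabular}{rl}
$N$, $k$ -- & number of workers, capacity in jobs\\
$m$, $c$ -- & replication factor, number of groups\\
$r(m)$ -- & service rate $1/\E[T_m]$ of a group\\
$w(m)$ -- & worker time $m\E[T_m]$ used by a job\\
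$d$ -- & $\lfloor\lambda\beta\rfloor$, for Pareto service
\end{tabular}
\end{center}
For each class of policies, we seek the order of the least $P_b$ as $k\to\infty$. Table~\ref{tab:sum} summarizes the Pareto results.

\begin{table}[hbt]
\centering
\caption{Best blocking exponent for Pareto service ($\lambda$ fixed, $d\ge1$, $N\to\infty$)}\label{tab:sum}
\begin{tabular}{@{}ll@{}}
\toprule
Policies & Exponent\\\midrule
Fixed factor $m\in\{1,2\}$ & $\alpha N-N/2+O(1)$\\
Any fixed factor or partition & $\alpha N-(2+o(1))\sqrt{\alpha dN}$\\
Adaptive & $\alpha N-\log_{1+1/d}N+O(1)$\\
Replicas may be added later & $\alpha N-1$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Formulas for the Blocking Exponent}
For Pareto service,
\[
r(m)=\frac1\beta\Big(1-\frac1{\alpha m}\Big),\qquad w(m)=\frac{\beta\alpha m^2}{\alpha m-1}.
\]
Fix $\cG$. A \emph{layout} on $U\subseteq\cW$ is a collection $\cL$ of disjoint groups of $\cG$ inside $U$. Its rate is $r(\cL)=\sum_{G\in\cL}r(|G|)$. It is \emph{sufficient} if $r(\cL)>\lambda$, and $U$ is \emph{live} if it has a sufficient layout. For $J\subseteq\cL$, let $\|J\|$ be the number of workers in the groups of $J$, and let $U-J$ be $U$ without those workers.

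Set $V(U)=0$ if $U$ is not live. Otherwise, set
\begin{equation}\label{eq:game}
V(U)=\max_{\cL}\ \min_{\emptyset\ne J\subseteq\cL}\big\{\alpha\|J\|-1+V(U-J)\big\},
\end{equation}
where $\cL$ ranges over the sufficient layouts on $U$.

In this game, the controller picks a layout that carries the load, and an opponent stalls some of its groups. Stalling $J$ for a time of order $k$ has probability of order $k^{-\alpha\|J\|}$. There are order $k$ opportunities to do so while earlier stalls last, which explains the price $\alpha\|J\|-1$.

Define $\bar V$ in the same way, with $r(\cL)\ge\lambda$ in place of $r(\cL)>\lambda$. Then $0\le V\le\bar V$. The two are equal unless $\lambda$ is one of the finitely many layout rates. For adaptive policies they depend only on $n=|U|$, and we write $V(n)$ and $\bar V(n)$. The estimates in Table~\ref{tab:sum} hold for both.

\section{Job-Blocking Probability}\label{sec:block}
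In this section, constants may depend on every system parameter except $k$.

\subsection{Shifted Exponential Service Time}
We first show that the conclusion of~\cite[Theorem~1]{PS} survives, up to a constant, both a buffer and adaptive control. The proof uses an exponential test function in the manner of Kingman~\cite{King}.

\begin{theorem}\label{thm:sexp}
Consider S-Exp$(\Delta,\mu)$ service with $\rho=\lambda(\Delta+1/\mu)/N<1$. Define $\theta\in(0,\mu)$ and $z>1$ by
\[
z=\frac{\mu e^{\theta\Delta}}{\mu-\theta}=1+\frac{N\theta}{\lambda}.
\]
Every adaptive policy has $P_b\ge(1-\rho)e^{-N\theta\Delta}z^{-k}$. The fixed factor $m=1$ has $P_b\le z^{2N-k}$.
\end{theorem}
\begin{proof}
The root exists and is unique by convexity, since $\rho<1$. At a given time, let $n$, $Q$, and $I$ count the jobs present, the waiting jobs, and the idle workers. Let $R$ be the sum, over the jobs in service, of group size times remaining computing time. Put $\Phi=z^Qe^{\theta R}\ge1$.

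We have $\E[e^{\theta mT_m}]=ze^{(m-1)\theta\Delta}$. Given the observed history, the remaining times are independent, and each is stochastically at most a new computing time. So the conditional mean of $\Phi$ is at most $z^ne^{N\theta\Delta}$, and at most $z^n$ if only $m=1$ is used. In particular, $\E[\Phi]$ is bounded in time.

An admission multiplies $\Phi$ by $z$. A launch on $m$ workers multiplies it on average by $e^{(m-1)\theta\Delta}$. At other times, $\Phi'=-\theta(N-I)\Phi$. Since $\lambda(z-1)=N\theta$, we obtain, as $t\to\infty$,
\begin{multline}\label{eq:bal}
N\theta\E\int_0^t\Phi\one_{\{n=k\}}\,ds=\theta\E\int_0^tI\Phi\,ds\\
+\E\sum_i\Phi_i\big(e^{(m_i-1)\theta\Delta}-1\big)+O(1).
\end{multline}
Here $i$ ranges over launches up to $t$, $m_i$ is the group size, and $\Phi_i$ is the value just before the launch. Busy worker time is at most the work launched, so
\[
Nt-\E\int_0^tI\,ds\le N\rho t+\Delta\E\sum_i(m_i-1).
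\]
Using $\Phi\ge1$ and $e^x-1\ge x$, the right side of \eqref{eq:bal} is thus at least $N\theta(1-\rho)t-O(1)$. The left side is at most $N\theta z^ke^{N\theta\Delta}\E[L(t)]/\lambda$. This proves the lower bound.

For $m=1$, the sum in \eqref{eq:bal} vanishes. Also, $I>0$ implies $n<N$, so $\E[I\Phi]\le Nz^N$. Finally, $n=k$ implies $\Phi\ge z^{k-N}$. Substitution gives the upper bound.
\end{proof}

\subsection{Pareto Service Time}
From now on, service is Pareto. The next theorem shows that the opponent in \eqref{eq:game} can be realized against any policy.

\begin{theorem}\label{thm:lower}
For Pareto service and any family $\cG$, there is $\kappa>0$ such that, for all $k\ge N$, every $\cG$-policy has
\[
P_b\ge\kappa k^{-\bar V(\cW)}.
\]
\end{theorem}
\begin{proof}
Let $\cF_t$ be generated by the controller's random seed, the arrivals up to $t$, and the \emph{full} computing times of all jobs launched up to $t$. Write $\E_t$ and $\Pp_t$ for conditioning on $\cF_t$.

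Put $r_u(m)=1/\E[\min(T_m,u)]$, and extend it to layouts by summation. It tends to $r(m)$ as $u\to\infty$. There are finitely many layouts, so we can fix $u\ge\beta$ and $\delta\in(0,\lambda)$ such that
\[
r(\cL)<\lambda\ \Longrightarrow\ r_u(\cL)\le\lambda-\delta .
\]
Every layout has $r_u(\cL)\le N/\beta$. Set $K=(3+\lambda u)/\delta$ and $H=K+u$.

Let $L_{U,t}$ count the jobs blocked in $(t,t+(|U|+1)Hk]$. Let $B(U,t)\in\cF_t$ be the event that, at time $t$, every worker outside $U$ is serving a job that outlasts this interval. We prove by induction on $|U|$ that, for all $t$,
\begin{equation}\label{eq:claim}
\E_t[L_{U,t}]\ge\kappa_Uk^{1-\bar V(U)}\quad\text{on }B(U,t),
\end{equation}
where $\kappa_U>0$ does not depend on $t$, $k$, or the policy. The event $B(\cW,t)$ always holds, so summing \eqref{eq:claim} over consecutive intervals proves the theorem. We now work on $B(U,t)$.

\emph{Step 1: the policy must often run a fast layout.}
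For $t<s\le t+Kk+u$, consider the jobs that were launched in $(t,t+Kk]$, are in service at $s$, and have been in service for less than $u$. Their groups form a layout $Y(s)$ on $U$. Let $S$ be the set of such $s$ with $r(Y(s))\ge\lambda$, and let $|S|$ be its length.

A job launched on $m$ workers contributes $r_u(m)\min(T_m,u)$ to $\int r_u(Y(s))\,ds$. This has mean one given the past at its launch. Hence the expected number of launches in $(t,t+Kk]$ is at most
\[
(\lambda-\delta)(Kk+u)+(N/\beta)\E_t|S|.
\]
The number of arrivals in that interval exceeds the number of launched or blocked jobs by at most $k$. Therefore
\begin{equation}\label{eq:step1}
\E_t[L_{U,t}]+(N/\beta)\E_t|S|\ge\delta Kk-\lambda u-k\ge2k .
\end{equation}
If $U$ has no layout of rate at least $\lambda$, then $S$ is empty and \eqref{eq:claim} follows. This includes $U=\emptyset$.

\emph{Step 2: a fast layout is exposed to stalls.}
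Otherwise, for $s\in S$, choose by a fixed rule a nonempty $J(s)\subseteq Y(s)$ such that $U_s=U-J(s)$ satisfies
\begin{equation}\label{eq:choice}
\alpha\|J(s)\|-1+\bar V(U_s)\le\bar V(U).
\end{equation}
Let $E_s\in\cF_s$ be the event that $s\in S$ and all jobs on $J(s)$ end after $s+|U|Hk$. Given $\cF_t$ and the observed history up to $s$, the set $J(s)$ is known. Its jobs were launched after $t$, so their computing times are independent and conditioned only on exceeding their ages. By \eqref{eq:resid}, when $s\in S$ the conditional probability of $E_s$ is at least
\[
\big(\beta/(\beta+NHk)\big)^{\alpha\|J(s)\|}.
\]
We have $s\le t+Hk$ and $|U_s|<|U|$. So on $E_s$, the event $B(U_s,s)$ holds and $L_{U,t}\ge L_{U_s,s}$. Conditioning on $\cF_s$, the induction hypothesis and \eqref{eq:choice} give, for some $\kappa'>0$,
\begin{equation}\label{eq:step2}
\E_t[\one_{E_s}L_{U,t}]\ge\kappa'k^{-\bar V(U)}\Pp_t(s\in S).
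\end{equation}

\emph{Step 3: the opportunities add up.}
If $E_s$ occurs, some job launched in $(s-u,s]$ is still in service at time $t+Hk$. At most $N$ jobs are in service then, so $\int\one_{E_s}\,ds\le Nu$ on every sample path. Integrating \eqref{eq:step2} gives
\[
Nu\,\E_t[L_{U,t}]\ge\kappa'k^{-\bar V(U)}\E_t|S|.
\]
By \eqref{eq:step1}, either $\E_t[L_{U,t}]\ge k$ or $\E_t|S|\ge\beta k/N$. Both cases yield \eqref{eq:claim}.
\end{proof}

\subsection{Job-Blocking Probability Optimization Algorithm}
To match this bound, the controller must regroup after a stall. The difficulty is that recognizing a stall takes a time of order $k$. If launches continued during that time, the old layout would be exposed to order $k$ further opportunities to stall. Algorithm~\ref{alg:par} therefore pauses \emph{all} launches until it knows whether a slow job is a stall. Pauses cost little throughput because service times have finite mean.

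The algorithm uses a sufficient layout $\cL(U)$ for each live $U$, a constant $\tau$, and a timeout $h=\varepsilon k$. It starts with $U=\cW$, and the loop of this first call runs forever.

\begin{algorithm}[hbt]
\caption{Pause and Regroup (PAR)}\label{alg:par}
\begin{algorithmic}[1]
\Procedure{Serve}{workers $U$, stalled jobs $F$}
\If{$U$ is not live}
\State \emph{Halt:} reject arrivals until all jobs in $F$ end
\State \Return
\EndIf
\While{some job in $F$ is unfinished}
\State \emph{Work:} for time $\tau$, launch waiting jobs on the groups of $\cL(U)$ whenever they are idle
\State \emph{Pause:} launch nothing until all these groups are idle or time $h$ has passed
\State $J\gets$ the groups of $\cL(U)$ that are still busy
\If{$J\ne\emptyset$}
\State \Call{Serve}{$U-J$, jobs on $J$}
\EndIf
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{round} is one work phase and its pause. A call returns only after the jobs in $F$ and all jobs launched within the call have ended. Thus all workers of $U$ are idle when a round on $U$ begins.

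A group launches at most $b=\lceil\tau/\beta\rceil$ jobs per round. For the analysis, we draw $b$ fresh computing times for each group $G$ when the round begins. Let $Z_G$ be their maximum, and let $Z=\max_GZ_G$. The $Z_G$ are independent of each other and of the arrivals, and
\begin{equation}\label{eq:Z}
\Pp(Z_G>x)\le b(\beta/x)^{\alpha|G|}.
\end{equation}
The round lasts at most $R=\tau+\min(Z,h)$. Moreover,
\[
\E[Z]\le\int_0^\infty\min\{1,Nb(\beta/x)^\alpha\}\,dx=O(\tau^{1/\alpha})
\]
as $\tau\to\infty$. We can therefore fix $\tau$ so that
\begin{equation}\label{eq:tau}
\lambda(\tau+\E[Z])-\tau\,r(\cL(U))\le-1\quad\text{for all live }U.
\end{equation}

\begin{lemma}\label{lem:round}
For every $p>0$, there is $\varepsilon>0$ such that the expected number of jobs blocked during the $j$th round of PAR is $O(k^{-p})$, uniformly in $j$.
\end{lemma}
\begin{proof}
Number the rounds of all calls chronologically. Let $Q_j$ count the waiting jobs when round $j$ begins, $\Lambda$ its launches, and $A$ the arrivals within time $R$ of its start. Halts do not change the queue, so $Q_{j+1}\le Q_j+A-\Lambda$. Given the drawn computing times, $A$ is Poisson with mean $\lambda R$.

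Fix $\eta\in(0,1]$ with $1+\eta<\alpha$, and put
\[
\theta=\frac{(p+2)\ln k}{k},\qquad\varepsilon=\frac{\eta}{4\lambda(p+2)}.
\]
Take $k$ large, so that $\theta\le1$, and condition on the past before the round.

Suppose that $Q_j\ge Nb$. Then no group runs out of jobs, $\Lambda$ depends only on the drawn times, and Wald's identity gives $\E[\Lambda]\ge\tau r(\cL(U))$. We have
\[
\E[e^{\theta(A-\Lambda)}]=\E[e^\xi],\qquad \xi=\lambda(e^\theta-1)R-\theta\Lambda .
\]
By \eqref{eq:tau}, $\E[\xi]\le-\theta+O(\theta^2)$. By \eqref{eq:Z}, $\E|\xi|^{1+\eta}=O(\theta^{1+\eta})$. Also, $e^{\xi^+}\le e^{2\lambda\theta(\tau+h)}=O(k^{\eta/2})$. The inequality $e^x\le1+x+|x|^{1+\eta}e^{x^+}$ now gives
\[
\E[e^{\theta(A-\Lambda)}]\le1-\theta+O(\theta^{1+\eta}k^{\eta/2})\le1-\theta/2 .
\]
For any $Q_j$, the same calculation without $\Lambda$ gives $\E[e^{\theta A}]\le1+O(\theta)\le2$. Removing the conditioning,
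\[
\E[e^{\theta Q_{j+1}}]\le(1-\theta/2)\E[e^{\theta Q_j}]+2e^{\theta Nb},
\]
and so $\sup_j\E[e^{\theta Q_j}]=O(1/\theta)$.

An arrival in a round is blocked only if at least $k-N$ jobs are waiting. The number blocked is therefore at most
\[
(Q_j+A-k+N)^+\le\theta^{-1}e^{\theta(Q_j+A-k+N)}.
\]
Its mean is $O(\theta^{-2}e^{-\theta k})=O(k^{-p})$.
\end{proof}

The truncated exponential moment above is a standard heavy-tail device~\cite{Nag}. It remains to bound the time spent in halts.

\begin{theorem}\label{thm:upper}
Consider Pareto service and any family $\cG$. Define $v$ by \eqref{eq:game}, with the maximum replaced by the chosen layouts $\cL(U)$. For suitable $\tau$ and $\varepsilon$, PAR has $P_b=O(k^{-v(\cW)})$. With maximizing layouts, it has $P_b=O(k^{-V(\cW)})$.
\end{theorem}
\begin{proof}
We may assume that $\cW$ is live and $h\ge\max(\tau,1)$. Charge to each round the halt time in the call that it triggers, including nested calls. We show by induction on $|U|$ that a round on $U$ has expected charge $O(h^{-v(U)})$. The bound is uniform over the past, in which we include the computing times of all earlier jobs.

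Suppose that the round ends with busy set $J\ne\emptyset$. Then $Z_G>h$ for every $G\in J$, and these jobs end within a further time $Z_J=\sum_{G\in J}Z_G$. By \eqref{eq:Z}, $\E[Z_G\one_{\{Z_G>h\}}]=O(h^{1-\alpha|G|})$. Independence gives
\begin{equation}\label{eq:spawn}
\E\big[Z_J\one_{\{\text{the busy set is }J\}}\big]=O(h^{1-\alpha\|J\|}).
\end{equation}

If $U-J$ is not live, the call halts for at most $Z_J$, and $v(U-J)=0$. Otherwise, it runs at most $1+Z_J/\tau\le2Z_J/\tau$ rounds of its own. Whether each of these rounds takes place is determined before its computing times are drawn. By induction, each has conditional expected charge $O(h^{-v(U-J)})$. In both cases, \eqref{eq:spawn} shows that $J$ contributes
\[
O\big(h^{1-\alpha\|J\|-v(U-J)}\big)=O(h^{-v(U)}).
\]
Summing over the finitely many $J$ completes the induction.

At most $1+t/\tau$ rounds begin by time $t$. So the expected halt time up to $t$ is $(1+t/\tau)\,O(k^{-v(\cW)})$, and the expected number of rejections in halts is $\lambda$ times that time. Lemma~\ref{lem:round} with $p=v(\cW)$ bounds the remaining losses.
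\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give our main result.

\begin{corollary}\label{cor:main}
For Pareto service, if $\lambda$ is not the rate of a layout, the infimum of $P_b$ over all $\cG$-policies is $\Theta(k^{-V(\cW)})$.
\end{corollary}

\subsection{Fixed Factors and Delayed Replicas}
We compare this optimum with two benchmarks. The first is the M/G/$c$/$k$ queue of~\cite{PS}. We use the following upper bound from~\cite{FK}. Consider an infinite-buffer FCFS M/G/$c$ queue with offered load $a<c$ and Pareto service of index $\nu>1$. Its stationary waiting time satisfies
\[
\Pp(W>x)=O\big(x^{-(\nu-1)(c-\lfloor a\rfloor)}\big).
\]

\begin{lemma}\label{lem:fixed}
For Pareto service and fixed factor $m$, let $a_m=\lambda\E[T_m]$ and
\begin{align*}
\gamma_m&=(\alpha m-1)(c-\lfloor a_m\rfloor)^+,\\
\bar\gamma_m&=(\alpha m-1)(c+1-\lceil a_m\rceil)^+.
\end{align*}
Then $P_b=O(k^{-\gamma_m})$ and $P_b=\Omega(k^{-\bar\gamma_m})$. The exponents agree when $a_m$ is not an integer.
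\end{lemma}
\begin{proof}
A layout has rate at least $\lambda$ exactly when it has at least $\lceil a_m\rceil$ groups. Stalling one group at a time gives $\bar V(\cW)\le\bar\gamma_m$, and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, assume $a_m<c$. Deleting jobs from an FCFS multi-server queue delays no other job, by monotonicity of the workload recursion~\cite{KW}. So $P_b$ is at most the probability that the infinite-buffer queue has at least $k-c$ waiting jobs. By the distributional Little's law~\cite{HN}, that number is mixed Poisson with parameter $\lambda W$. Thus $P_b\le\Pp(W>k/(4\lambda))+e^{-\Omega(k)}$, and the cited bound applies with $\nu=\alpha m$.
\end{proof}

The second benchmark measures the cost of starting a job's replicas together.

\begin{theorem}\label{thm:delay}
Consider Pareto service, with all groups allowed and $\cW$ live. Suppose that idle workers may also start new replicas of jobs in service, but no replica is cancelled before its job ends. Then the infimum of $P_b$ is $\Theta(k^{1-\alpha N})$.
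\end{theorem}
\begin{proof}
Give each worker an i.i.d.\ sequence of service times. Let $x=2k/\lambda$, and let $\sigma_i$ be the time of the $i$th job launch. Let $E_i$ be the event that every replica running at $\sigma_i$ needs more than $x$ further time, and that the next service time of every idle worker exceeds $x$. Given the observed history, $E_i$ is independent of later arrivals. By \eqref{eq:resid}, its probability is at least $q=(\beta/(\beta+x))^{\alpha N}$.

On $E_i$, no job ends in $(\sigma_i,\sigma_i+x]$, so on average at least $\lambda x-k=k$ jobs are blocked there. Any time lies in at most $N$ of the intervals for which $E_i$ occurs, because the corresponding jobs are all in service. Hence
\[
N\E[L(t+x)]\ge kq\,\big(\lambda t-k-\E[L(t)]\big),
\]
which gives $P_b\ge kq/(N+kq)=\Omega(k^{1-\alpha N})$.

For the upper bound, run only rounds on $\cW$. After each work phase, let every idle worker immediately replicate an unfinished launched job, until none remains. Let $T$ be the time this takes, and treat the part beyond $h$ as a halt. Added replicas only shorten the pause, so Lemma~\ref{lem:round} still applies.

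At most $N$ jobs end during $T$. If $T>x$, there is thus a stretch longer than $x/N$ with all workers busy and no completion. Each worker runs at most $b+N$ replicas per round and halt, so
\[
\Pp(T>x)\le\big((b+N)(N\beta/x)^\alpha\big)^N\quad\text{for all }x>0.
\]
The expected halt per round is $\E[(T-h)^+]=O(k^{1-\alpha N})$. Take $p=\alpha N-1$ in Lemma~\ref{lem:round}.
\end{proof}

\section{Blocking Exponent Analysis for Different Parameters}\label{sec:para}
We now study the exponents as $N\to\infty$, with $\alpha$ and $\beta$ fixed.

\subsection{Number of Workers}
Fix $\lambda$. If $\lambda\beta<1$, then for large $N$ the single group $m=N$ has exponent $\alpha N-1$, which is optimal by Theorem~\ref{thm:delay}. At higher arrival rates no single group can carry the load, and the classes of policies separate.

\begin{theorem}\label{thm:N}
Consider Pareto service with fixed $\lambda$ and $d=\lfloor\lambda\beta\rfloor\ge1$.
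\begin{enumerate}
\item For adaptive policies, both $V(N)$ and $\bar V(N)$ equal $\alpha N-\log_{1+1/d}N+O(1)$.
\item Every fixed partition has $\bar V(\cW)\le(\sqrt{\alpha N}-\sqrt d)^2$.
\item The best fixed factor has exponent $\alpha N-(2+o(1))\sqrt{\alpha dN}$. For $k$ large enough in terms of $N$, every fixed factor that minimizes $P_b$ satisfies $m=(1+o(1))\sqrt{N/(\alpha d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $r(m)<1/\beta$, a layout of rate at least $\lambda$ has at least $d+1$ groups. Since $r(m)\to1/\beta$, there is $n_1>d$ such that $d+1$ groups of size $\lfloor n/(d+1)\rfloor$ are sufficient for all $n\ge n_1$.

1) Put $g=1+1/d$ and $D(n)=\alpha n-V(n)$. For live $n$,
\begin{equation}\label{eq:D}
D(n)=1+\min_{\cL}\max_{\emptyset\ne J\subseteq\cL}D(n-\|J\|).
\end{equation}
The analogous recursion holds for $\bar D(n)=\alpha n-\bar V(n)$, and $0\le\bar D(n)\le D(n)\le\alpha n$.

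We claim that $\bar D(n)\ge\log_g(n/n_1)$ for $n\ge1$. This is trivial for $n\le n_1$. For larger $n$, stalling the smallest group of any layout of rate at least $\lambda$ leaves at least $n/g$ workers, and induction applies.

Conversely, use $d+1$ equal groups as long as $n\ge n_1$. Any stall leaves $n'\le n-\lfloor n/(d+1)\rfloor$ workers, so $n'-d\le(n-d)/g$. After at most $\lceil\log_gN\rceil$ steps, fewer than $n_1$ workers remain. Hence $D(N)\le\lceil\log_gN\rceil+\alpha n_1$.

2) Let the partition have $c$ groups. If $c\le d$, then $\bar V(\cW)=0$. Otherwise, mark the $d$ largest groups, which contain at least $dN/c$ workers. Every layout of rate at least $\lambda$ has an unmarked group. Stalling such groups one at a time gives
\[
\bar V(\cW)\le\alpha N\Big(1-\frac dc\Big)-(c-d)\le\alpha N-2\sqrt{\alpha dN}+d .
\]

3) For large $m$ we have $d<a_m<d+1$. If also $c>d$, Lemma~\ref{lem:fixed} gives the exponent
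\begin{equation}\label{eq:gm}
(\alpha m-1)(c-d)=\alpha N-\alpha m\{N/m\}-c-\alpha dm+d,
\end{equation}
where $\{\cdot\}$ is the fractional part. Let $m_0=\sqrt{N/(\alpha d)}$. To reach the stated exponent, it suffices to find $m\sim m_0$ with $\{N/m\}=o(1)$.

We use van der Corput's estimate~\cite[Theorem~2.2]{GK}: if $|f''|\asymp\zeta$ on an interval of length $M$, then the sum of $e^{2\pi if(m)}$ over its integers is $O(M\zeta^{1/2}+\zeta^{-1/2})$. Take the interval $[m_0,m_0+N^{1/3}]$ and $f(x)=jN/x$, for a fixed integer $j\ne0$. Then $\zeta=N^{-1/2}$, and the sum is $O(N^{1/4})=o(N^{1/3})$. By Weyl's criterion, the values $\{N/m\}$ on this interval become uniformly distributed. Their minimum therefore tends to zero.

Finally, every $m$ has $\lceil a_m\rceil\ge d+1$, so
\begin{equation}\label{eq:gbar}
\bar\gamma_m\le(\alpha N-N/m-\alpha dm+d)^+.
\end{equation}
For large $k$, a minimizer of $P_b$ must have $\bar\gamma_m$ at least the exponent just achieved. Thus $N/m+\alpha dm\le(2+o(1))\sqrt{\alpha dN}$, which forces $m\sim m_0$.
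\end{proof}

Theorem~\ref{thm:N} confirms the suggestion of~\cite{PS} for Pareto service: with a large buffer, the best fixed factor is unbounded in $N$. For large $N$, regrouping divides the blocking probability of every fixed partition by at least a further factor of order $k^{(2-o(1))\sqrt{\alpha dN}}$.

\subsection{Job Arrival Rate Proportional to the Number of Workers}
Now let $N=y\lambda$ with $y$ fixed. Define the staircase
\[
\varphi(x)=\max\big(\{0\}\cup\{\alpha-1/m:\ w(m)\le x\}\big).
\]
It is the price per stalled worker of the largest group size that carries the load on $x\lambda$ workers.

\begin{theorem}\label{thm:area}
For Pareto service with $N=y\lambda$ and fixed $y>0$, both $V(N)$ and $\bar V(N)$ equal
\[
\lambda\int_0^y\varphi(x)\,dx+O(1).
\]
For fixed factors, both $\max_m\gamma_m$ and $\max_m\bar\gamma_m$ equal
\[
\lambda\max_m\,(\alpha-1/m)\,(y-w(m))^++O(1).
\]
\end{theorem}
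\begin{proof}
Let $\ell=\lceil y/\beta\rceil$. Since $w(m)>\beta m$, the condition $w(m)\le y$ implies $m\le\ell$. We show by induction on $n\le N$ that
\[
\sum_{j=1}^n\varphi\Big(\frac{j-\ell}\lambda\Big)\le V(n)\le\bar V(n)\le\sum_{j=1}^n\varphi\Big(\frac{j+\ell}\lambda\Big).
\]

For the upper bound, take any layout on $n$ workers with rate $\sum_im_i/w(m_i)\ge\lambda$. Some group size $m$ in it has $w(m)\le n/\lambda$. Stalling that group costs $\alpha m-1\le m\varphi(n/\lambda)$. As $m\le\ell$, this is at most the sum of the last $m$ terms on the right.

The lower bound is trivial if $\varphi((n-\ell)/\lambda)=0$. Otherwise, let $m$ attain this value, and use $\lfloor n/m\rfloor$ groups of size $m$. They contain more than $n-\ell\ge\lambda w(m)$ workers, so they are sufficient. Stalling $i$ of them costs $\alpha im-1\ge im(\alpha-1/m)$, which is at least the sum of the last $im$ terms on the left.

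Since $\varphi$ is nondecreasing with values in $[0,\alpha]$, both sums at $n=N$ are within $\alpha(\ell+1)$ of $\lambda\int_0^y\varphi$.

For a fixed factor with $w(m)>y$, we have $a_m>c$, and both exponents vanish. Otherwise $m\le\ell$, and we substitute $c=y\lambda/m+O(1)$ and $a_m=\lambda w(m)/m$ in Lemma~\ref{lem:fixed}.
\end{proof}

The second expression is $\lambda$ times the area of the largest rectangle under the staircase, up to $O(1)$. If $y>w(3)$, the staircase has at least two positive steps, and regrouping raises the exponent by $\Theta(N)$.

\subsection{Job-Blocking Probability versus Job-Computing Time}
In~\cite{PS}, short computing times and low blocking require opposite choices of $m$. For a fixed arrival rate, regrouping nearly removes this conflict. We measure the mean computing time by the upper limit, as $t\to\infty$, of the expected total computing time of the jobs launched by $t$, divided by their expected number.

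\begin{corollary}
Under the assumptions of Theorem~\ref{thm:N}, PAR can achieve $P_b=O(k^{-v})$ with $v=\bar V(N)-O(1)$, together with a mean computing time that tends to $\beta+O(1/N)$ as $k\to\infty$. A fixed factor with mean computing time $\beta+O(1/N)$ has $\bar\gamma_m\le\alpha N-\Omega(N)$.
\end{corollary}
\begin{proof}
Run PAR with $d+1$ equal groups whenever $|U|\ge n_1$. The proof of Theorem~\ref{thm:N} gives the bound on $v$. By \eqref{eq:spawn} and induction, a round triggers $O(k^{1-\alpha})$ nested rounds on average, each with at most $Nb$ launches. The launch rate tends to $\lambda$, so the fraction of jobs launched in nested calls tends to zero. All other jobs use $m=\lfloor N/(d+1)\rfloor$, and $\E[T_m]=\beta+\beta/(\alpha m-1)$.

For a fixed factor, the same formula forces $m=\Omega(N)$, and \eqref{eq:gbar} applies.
\end{proof}

\section{Numerical Results}\label{sec:num}
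The values in this section are computed from our formulas.

First, let $\alpha>2$ and $1\le\lambda\beta<2-2/\alpha$. Then one group has rate below $\lambda$, and any two groups are sufficient. By induction, $D$ is nondecreasing, and \eqref{eq:D} becomes $D(n)=1+D(\lceil n/2\rceil)$ with $D(1)=\alpha$. The optimal exponent is therefore exactly
\[
V(N)=\alpha(N-1)-\lceil\log_2N\rceil .
\]
A fixed factor has exponent $(\alpha m-1)(\lfloor N/m\rfloor-1)$. Table~\ref{tab:num} compares the two. Each entry for the best fixed factor is the integer part of the bound in Theorem~\ref{thm:N}, part~2. Exponents are integers here, so no fixed partition does better. Regrouping already wins with four workers.

\begin{table}[hbt]
\centering
\caption{Blocking exponents for Pareto$(1,3)$ service and $\lambda=1.2$}\label{tab:num}
\begin{tabular}{@{}lrrrr@{}}
\toprule
Number of workers $N$ & 4 & 24 & 96 & 384\\\midrule
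Better of $m=1$ and $m=2$ & 6 & 55 & 235 & 955\\
Best fixed factor & 6 & 56 & 255 & 1085\\
\quad attained at $m=$ & 1 & 3 & 6 & 12\\
Adaptive (PAR, optimal) & 7 & 64 & 278 & 1140\\
Replicas may be added later & 11 & 71 & 287 & 1151\\\bottomrule
\end{tabular}
\end{table}

Second, take Pareto$(1.5,1.2)$ service and $N/\lambda=16$, as in the experiments of~\cite{PS}, and let $N$ grow. To first order, the exponent is about $0.088N$ for $m=1$, $0.475N$ for $m=2$, and $0.529N$ for the best fixed factor, $m=3$. By Theorem~\ref{thm:area}, the adaptive optimum is about $0.664N$.

\section{Conclusion and Future Directions}\label{sec:end}
We determined how fast non-preemptive replication can make blocking decay with the capacity of an edge system. For shifted exponential service below capacity, one replica per job is optimal up to a constant. For Pareto service, outside finitely many arrival rates, the optimal exponent is the value of the game \eqref{eq:game}, and pausing and regrouping attains it. Three questions remain.

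\subsubsection{Moderate Buffers and Waiting Time}
Our constants depend on $N$, and we have not estimated the buffer size at which PAR overtakes fixed groups. PAR also adds waiting, so we make no claim about the average system time.

\subsubsection{Critical Arrival Rates}
When $\lambda$ equals a layout rate, our bounds have the exponents $V$ and $\bar V$, which may differ. We do not determine the exact order at these rates.

\subsubsection{Other Service Models}
Our lower bounds do not cover policies that abort and restart replicas. Correlated replicas would change the price of a stall, and it would be useful to find the corresponding game.

\end{document}
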